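# Saddle Points in Robust Control: A Sharp Index Bound and the Topology of Stabilizing Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static output-feedback $\mathcal H_\infty$ cost is locally weakly convex, yet it can have saddle points and a disconnected domain. This paper determines how many descending directions a saddle can have, and in which dimensions a sublevel set can have holes. For $m$ inputs and $p$ outputs, both answers are governed by
$$\iota=mp-\left\lfloor \tfrac{m+p-1}{2}\right\rfloor .$$
Every non-optimal stationary point has index at most $\iota$. All sublevel sets, and the set of stabilizing gains itself, have zero homology in degrees $k\ge\iota$. These results hold for every state dimension, with no genericity assumption. They are sharp: every index $1,\dots,\iota$ and every degree $0,\dots,\iota-1$ occurs. In particular, the Schur or Hurwitz region of a $p$-parameter affine family of real monic polynomials has no homology in degrees $k\ge p/2$.

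## I. Introduction

Direct search over feedback gains is a standard approach to $\mathcal H_\infty$ design [1], and its success depends on the landscape of the cost. Under state feedback, all stationary points are globally optimal [2]. Static output feedback is less benign. Watanabe, Liao and Zheng [3] proved that its cost is weakly convex on convex subsets of sublevel sets. They also gave a family of plants with one input and two outputs in which two components of the stabilizing set merge and a saddle point appears. Weak convexity does not restrict the type of such a saddle, since every quadratic form is weakly convex.

Earlier work on the topology of stabilizing sets mostly concerns connectivity. For controllable single-input state feedback the set is contractible, while a scalar output gain yields at most $\lceil n_x/2\rceil$ intervals for a plant of order $n_x$ [4]. Components have also been counted for planar parameter regions [5], decentralized gains [6] and full-order dynamic controllers [7]. Beyond connectivity, [8] studies root-clustering sets in the space of all polynomials of a given degree, and [9] studies extreme points of affine slices of stable polynomials. Recently, Lee [10] identified non-contractibility as the obstruction to a class of LMI reformulations. He also found a segment of plants whose common stabilizers form a circle up to homotopy. To our knowledge, it has not been determined which saddle indices or homology degrees static output feedback permits.

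This paper settles both questions, with three contributions.

1. **An index bound.** A non-optimal stationary point cannot be a local maximizer along a submanifold of dimension greater than $\iota$ (Theorem 1). For one input, $\iota=\lceil p/2\rceil$. The linear quadratic cost obeys no such restriction (Example 2).
2. **A vanishing theorem.** The sublevel sets and the stabilizing set have no homology in degrees $k\ge\iota$ (Theorem 2). The same holds for continuous-time stabilizing sets.
3. **Sharpness.** For every $(m,p)$, we construct plants realizing each positive index and each degree that these theorems allow (Theorem 3).

The passage from an index bound to vanishing homology follows Andreotti and Frankel's proof of the Lefschetz theorem [11]. Gaining one more degree by exhausting the ambient space is modeled on the theory of Runge pairs [12]. Those arguments rest on a complex structure, whereas our gains are real and our bound comes from a rank count.

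Section II states the problem. Section III treats saddle points, and Section IV treats sublevel sets. Section V gives two explicit examples, and Section VI concludes. The extremal plants are constructed in the Appendix.

## II. Preliminaries and Problem Statement

### A. The static output-feedback $\mathcal H_\infty$ cost

We use the setting of [3]:
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t,\qquad u_t=Ky_t,$$
where all matrices are real and $K\in\mathbb R^{m\times p}$. Put $A_K=A+BKC$ and $\mathcal K=\{K:\rho(A_K)<1\}$, where $\rho$ is the spectral radius. With $\|\cdot\|$ the spectral norm, the cost of $K\in\mathcal K$ is
$$J(K)=\max_{|z|=1}\|T(K,z)\|,\qquad T(K,z)=\begin{bmatrix}Q^{1/2}\\R^{1/2}KC\end{bmatrix}(zI-A_K)^{-1}B_w .$$

**Assumption 1.** The weights $Q,R$ are positive definite, $B_w$ and $C$ have full row rank, and $\mathcal K\neq\emptyset$.

This assumption is in force throughout. We write $J^\star=\inf J$ and
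$$\mathcal K_\nu=\{K\in\mathcal K:J(K)\le\nu\},\qquad \Omega_\nu=\{K\in\mathcal K:J(K)<\nu\}.$$
Gradients refer to the Frobenius inner product, and $H[\Delta]$ is the value of a quadratic form $H$ at $\Delta$. The superscripts $\mathsf T$ and $\mathsf H$ denote the transpose and conjugate transpose, and $j=\sqrt{-1}$. We write $H_k$ and $\tilde H_k$ for singular and reduced homology with integer coefficients.

Let $\Theta$ be the set of triples $\theta=(z,u,v)$, where $|z|=1$ and $u,v$ are complex unit vectors. Put $\varphi_\theta(K)=\operatorname{Re}\,v^{\mathsf H}T(K,z)u$. The following facts are known; see [3, Lemmas 1 and 2] and [13, Th. 10.31].

**Lemma 1.** *The set $\mathcal K$ is open, $J$ is continuous, and each $\mathcal K_\nu$ is compact. Moreover, $J=\max_{\theta\in\Theta}\varphi_\theta$, and its Clarke subdifferential is*
$$\partial J(K)=\operatorname{conv}\{\nabla\varphi_\theta(K):\varphi_\theta(K)=J(K)\}.$$

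### B. Problem statement

A gain is *stationary* if $0\in\partial J(K)$, and *spurious* if in addition $J(K)>J^\star$. Since $J$ need not have a Hessian there, we count descending directions as follows.

**Definition 1 (Index).** The *index* of a spurious stationary point $K$ is the largest dimension of a $C^1$ submanifold $\mathcal M\ni K$, without boundary, such that $K$ is a local maximizer of $J|_{\mathcal M}$.

At a nondegenerate smooth critical point, this is the Morse index. We ask two questions:

1. Which indices occur for plants with $m$ inputs and $p$ outputs?
2. In which degrees can $\mathcal K$, $\mathcal K_\nu$ and $\Omega_\nu$ have nonzero homology?

The answers involve the integers
$$d=mp,\qquad c=\left\lfloor\tfrac{m+p-1}{2}\right\rfloor=\left\lceil\tfrac{m+p}{2}\right\rceil-1,\qquad \iota=d-c\ge1 .$$
The quantity $m+p-1$ is familiar from Kimura's pole assignment theorem [14], although our proofs do not use that theorem.

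## III. Saddle Points in $\mathcal H_\infty$ Optimization

We first find directions of positive curvature at a single frequency peak, and then count the directions shared by several peaks.

### A. Curvature of frequency peaks

For $\theta=(z,u,v)\in\Theta$ and $M>0$, define the *peak function*
$$f(K)=\|T(K,z)+Mvu^{\mathsf H}\|-M .$$
It satisfies
$$\varphi_\theta\le f\le J\quad\text{on }\mathcal K. \tag{1}$$
We call $f$ *regular* at $K$ if the largest singular value of $T(K,z)+Mvu^{\mathsf H}$ is positive and simple. In that case $f$ is smooth near $K$.

**Lemma 2.** *Let $f$ be regular at $K\in\mathcal K$. There are $a\in\mathbb C^m$ and $b\in\mathbb C^p$ with $\nabla f(K)=\operatorname{Re}(ab^{\mathsf T})$ and the following properties.*

1. *If $a=0$ or $b=0$, then $K$ minimizes $f$ over $\mathcal K$.*
2. *If $a^{\mathsf T}\Delta=0$ or $\Delta b=0$, then $\nabla^2f(K)[\Delta]\ge0$. The inequality is strict if exactly one of these two vectors vanishes.*

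*Proof.* Put $X(K)=T(K,z)+Mvu^{\mathsf H}$ and $\sigma=\|X(K)\|$. Take unit vectors with $X(K)\hat u=\sigma\hat v$ and $\hat v^{\mathsf H}X(K)=\sigma\hat u^{\mathsf H}$. With $\Phi=(zI-A_K)^{-1}$, define
$$L=\begin{bmatrix}Q^{1/2}\Phi B\\R^{1/2}(I+KC\Phi B)\end{bmatrix},\qquad N=C\Phi B_w,\qquad G=C\Phi B .$$
By Assumption 1, $L$ is injective and $N$ is surjective. For $K+\Delta\in\mathcal K$, the resolvent identity gives
$$E:=X(K+\Delta)-X(K)=L\Delta(I-G\Delta)^{-1}N=L(I-\Delta G)^{-1}\Delta N .$$
Set $a^{\mathsf T}=\hat v^{\mathsf H}L$ and $b=N\hat u$. The derivative of the simple singular value in direction $\Delta$ is $\operatorname{Re}(a^{\mathsf T}\Delta b)$, which gives the gradient.

If $a^{\mathsf T}\Delta=0$ or $\Delta b=0$, then $\hat v^{\mathsf H}E\hat u=0$. Applying Pythagoras' theorem to $X(K+\Delta)\hat u$ and to $\hat v^{\mathsf H}X(K+\Delta)$ yields
$$\|X(K+\Delta)\|^2\ge\sigma^2+\max\{\|E\hat u\|^2,\ \|\hat v^{\mathsf H}E\|^2\}. \tag{2}$$
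When $a=0$ or $b=0$, this applies to every admissible $\Delta$, proving 1). Replacing $\Delta$ by $t\Delta$ in (2) and letting $t\to0$ gives
$$\nabla^2f(K)[\Delta]\ge\sigma^{-1}\max\{\|L\Delta b\|^2,\ \|a^{\mathsf T}\Delta N\|^2\},$$
which proves 2). ∎

The next lemma shows that if few peaks are in equilibrium, then they share many directions of positive curvature.

**Lemma 3.** *Let $f_1,\dots,f_r$ be peak functions that are regular at $K$ and satisfy $f_i(K)>J^\star$. Put $g_i=\nabla f_i(K)$, and suppose $\sum_i\mu_ig_i=0$ with all $\mu_i>0$. Then $H=\sum_i\mu_i\nabla^2f_i(K)$ is positive definite on a subspace $W$ that is orthogonal to every $g_i$ and satisfies*
$$\dim W\ge c+1-r .$$

*Proof.* Take $a_i,b_i$ from Lemma 2. By (1), $\inf f_i\le J^\star<f_i(K)$, so these vectors are all nonzero. Form the real matrices
$$\mathbf A=[\operatorname{Re}a_i,\ -\operatorname{Im}a_i]_{i=1}^r\in\mathbb R^{m\times2r},\qquad \mathbf B=[\mu_i\operatorname{Re}b_i,\ \mu_i\operatorname{Im}b_i]_{i=1}^r\in\mathbb R^{p\times2r},$$
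with ranks $\alpha,\beta\ge1$. The hypothesis says $\mathbf A\mathbf B^{\mathsf T}=0$. Hence $\alpha+\beta\le2r$.

Fix a nonzero $x\in\operatorname{range}\mathbf A$, and let $W_1=\{xy^{\mathsf T}:y\perp\operatorname{range}\mathbf B\}$. A nonzero $\Delta\in W_1$ satisfies $\Delta b_i=0$ for every $i$, and $a_i^{\mathsf T}\Delta\ne0$ for some $i$. Thus $\Delta$ is orthogonal to every $g_i$, and $H[\Delta]>0$ by Lemma 2.

The space $W_1$ has dimension $p-\beta$. Exchanging rows and columns gives a space $W_2$ of dimension $m-\alpha$ with the same properties. The larger of the two has dimension at least $\lceil(m+p-\alpha-\beta)/2\rceil\ge c+1-r$. ∎

### B. The index of a stationary point

**Theorem 1 (Index bound).** *Under Assumption 1, every spurious stationary point of $J$ has index at most $\iota$.*

The idea is that $r$ peaks in equilibrium create a kink in $r-1$ directions, and Lemma 3 supplies $c+1-r$ further ascending directions. The total does not depend on $r$. The proof is in Section III-C.

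**Corollary 1 (Maximum principle).** *If $mp>1$, every local maximizer of $J$ is a global minimizer. In particular, $J$ has no strict local maximum.*

*Proof.* A local maximizer is stationary. If it were spurious, its index would be $d$. But $c\ge1$, so $d>\iota$. ∎

### C. Proof of Theorem 1

Let $K$ be a spurious stationary point. By Lemma 1 and Carathéodory's theorem, there are $\theta_1,\dots,\theta_r$ with $\varphi_{\theta_i}(K)=J(K)$ whose gradients $g_i$ are affinely independent and satisfy $\sum\mu_ig_i=0$, where $\mu_i>0$ and $\sum\mu_i=1$. Their span $V$ has dimension $r-1$.

The vectors in $\theta_i$ are a top singular pair of $T(K,z_i)$. Therefore the peak function $f_i$ given by $\theta_i$ and $M=1$ is regular at $K$, with $f_i(K)=J(K)$ and $\nabla f_i(K)=g_i$. Let $H$ and $W\subset V^\perp$ be as in Lemma 3.

Suppose $K$ locally maximizes $J$ on $\mathcal M$, and let $\mathcal T$ be the tangent space of $\mathcal M$ at $K$. By (1), $K$ also locally maximizes each $f_i$ on $\mathcal M$, so $\mathcal T\subset V^\perp$.

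The function $\sum\mu_if_i$ has zero gradient at $K$. Along a $C^1$ curve in $\mathcal M$ with initial velocity $\Delta$, it therefore equals $J(K)+\frac12t^2H[\Delta]+o(t^2)$. Hence $H\le0$ on $\mathcal T$, and $\mathcal T\cap W=\{0\}$. It follows that
$$\dim\mathcal T\le d-(r-1)-\dim W\le d-c .\qquad∎$$

## IV. The Topology of Sublevel Sets

### A. Vanishing of homology

**Theorem 2 (Vanishing theorem).** *Under Assumption 1, for every $\nu>0$ and every $k\ge\iota$,*
$$H_k(\mathcal K)=H_k(\mathcal K_\nu)=H_k(\Omega_\nu)=0 .$$

Theorem 1 does not imply this directly, because stationary points can be degenerate and non-isolated. Moreover, a saddle of index $\iota$ could in principle create homology in degree $\iota$. Section IV-C handles the first issue by smoothing and the second by enlarging the stability disc.

If $mp=2$, as in the saddle example of [3], then $\iota=1$. Every component of $\mathcal K$ and of $\Omega_\nu$ is then homeomorphic to an open disc. As the level rises, components can merge, but they never close up into a ring.

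**Corollary 2 (Continuous time).** *If $C$ has full row rank, the set of $K$ for which $A+BKC$ is Hurwitz has zero homology in degrees $k\ge\iota$.*

*Proof.* For $h>0$, the inequality $|1+h\lambda|<1$ is equivalent to $2\operatorname{Re}\lambda+h|\lambda|^2<0$. The set in question is thus the increasing union, as $h\downarrow0$, of the open stabilizing sets of the plants $(I+hA,hB,C)$. Every cycle lies in one of these sets, where Theorem 2 applies with $B_w,Q,R$ equal to identity matrices. ∎

### B. Sharpness

**Theorem 3 (Sharpness).** *Let $m,p\ge1$ and $1\le k\le\iota$. Each of the following holds for some plant with $m$ inputs and $p$ outputs that satisfies Assumption 1.*

1. *We have $\tilde H_{k-1}(\mathcal K)\ne0$, and the same holds for $\mathcal K_\nu$ and $\Omega_\nu$ when $\nu$ is large.*
2. *The cost $J$ has a spurious stationary point of index exactly $k$.*

The proof is in the Appendix. For one input, Theorems 2 and 3 give a statement about polynomials alone.

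**Corollary 3 (Affine polynomial families).** *Let $\chi_0$ be a real monic polynomial of degree $n$, and let $\chi_1,\dots,\chi_p$ be linearly independent real polynomials of smaller degree. For either Schur or Hurwitz stability, the set*
$$\Big\{K\in\mathbb R^p:\ \chi_0+\textstyle\sum_iK_i\chi_i\text{ is stable}\Big\}$$
*has zero homology in degrees $k\ge p/2$. In each degree $0\le k<p/2$, its reduced homology is nonzero for some family.*

*Proof.* In companion form, the family consists of the closed-loop characteristic polynomials of a single-input plant whose $C$ has full row rank. Since $\iota=\lceil p/2\rceil$, Theorem 2 gives the vanishing in the Schur case.

Conversely, the characteristic polynomial of a single-input plant is affine in $K$. The plant in Appendix B has a bounded stabilizing component, so its $\chi_i$ are independent. This gives sharpness.

Finally, the stable set is homeomorphic to the set of lines in $\operatorname{span}\{\chi_0,\dots,\chi_p\}$ spanned by stable polynomials of degree $n$. The invertible linear map $\chi\mapsto(s-1)^n\chi\big(\frac{s+1}{s-1}\big)$ exchanges Schur and Hurwitz polynomials of degree $n$. It therefore transfers both assertions to the Hurwitz case. ∎

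### C. Proof of Theorem 2

We first approximate $J$ by Morse functions that obey the index bound. Morse theory is also available directly for finite maxima [15], but smoothing lets us use only the classical version.

**Lemma 4.** *Let $\nu>J^\star$ and $\varepsilon>0$. There is a smooth $F:\Omega_{\nu+1}\to\mathbb R$ with $|F-J|<\varepsilon$ on $\mathcal K_\nu$ such that every critical point of $F$ in*
$$Y=\{K\in\mathcal K:J^\star+\varepsilon\le J(K)\le\nu\}$$
*is nondegenerate and has Morse index at most $\iota$.*

*Proof.* Put $\eta=\varepsilon/4$ and $M=2\nu+2$. On $\Omega_{\nu+1}$, the largest singular value of $T+Mvu^{\mathsf H}$ exceeds $\nu+1$, and the others are at most $\|T\|<\nu+1$. All peak functions with this $M$ are thus regular there. By (1) and compactness, finitely many of them, $f_1,\dots,f_n$, satisfy $\max_if_i>J-\eta$ on $\mathcal K_\nu$.

For each index set $I$ with $|I|\ge2$, fix $i_0\in I$ and apply Sard's theorem to the map $(f_i-f_{i_0})_{i\in I\setminus\{i_0\}}$. This yields constants $\eta_i\in(0,\eta)$ such that, wherever several of the functions $f_i-\eta_i$ are equal, their gradients are affinely independent. Set
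$$F_\gamma=\gamma^{-1}\log\sum_ie^{\gamma(f_i-\eta_i)} .$$
For large $\gamma$, we have $|F_\gamma-J|<2\eta$ on $\mathcal K_\nu$.

We claim that, for large $\gamma$, the Hessian of $F_\gamma$ has at least $c$ positive eigenvalues at each critical point in $Y$. Otherwise there are offending critical points $K_\gamma$ along a sequence $\gamma\to\infty$. Let $\mu_i^\gamma$ be the numbers $e^{\gamma(f_i(K_\gamma)-\eta_i)}$, normalized to sum to one. At $K_\gamma$,
$$\sum_i\mu_i^\gamma\nabla f_i=0,\qquad \nabla^2F_\gamma[\Delta]=\sum_i\mu_i^\gamma\nabla^2f_i[\Delta]+\gamma\sum_i\mu_i^\gamma\langle\nabla f_i,\Delta\rangle^2. \tag{3}$$
Pass to a subsequence with $K_\gamma\to K\in Y$ and $\mu^\gamma\to\mu$. Relabel so that $\mu_i>0$ exactly for $i\le r$.

Each $i\le r$ maximizes $f_i(K)-\eta_i$, so $f_i(K)>J(K)-2\eta>J^\star$. The corresponding gradients $g_i$ are affinely independent, and $\sum\mu_ig_i=0$. Their span $V$ thus has dimension $r-1$. Lemma 3 gives $H$ and $W\perp V$ with $\dim(V\oplus W)\ge c$.

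On $V\oplus W$, the nonnegative form $\Gamma[\Delta]=\sum\mu_i\langle g_i,\Delta\rangle^2$ vanishes exactly on $W$, where $H$ is positive definite. Hence $H+t\Gamma$ is positive definite on $V\oplus W$ for some fixed $t>0$. For $\gamma\ge t$, the Hessians in (3) dominate forms that converge to $H+t\Gamma$. They are therefore eventually positive definite on $V\oplus W$. This contradiction proves the claim.

Fix a large $\gamma$. By compactness, the eigenvalue bound also holds at all points of $Y$ where $\nabla F_\gamma$ is sufficiently small. Take $F=F_\gamma-\langle\Lambda,\cdot\rangle$, where $\Lambda$ is a sufficiently small regular value of $\nabla F_\gamma$. ∎

**Lemma 5.** *For $k\ge\iota$, the map $H_k(\Omega_\nu)\to H_k(\mathcal K)$ induced by inclusion is injective.*

*Proof.* Let $Z$ be a nonzero $k$-cycle in $\Omega_\nu$ that bounds a chain $Z'$ in $\mathcal K$. Let $\nu_0<\nu$ be the maximum of $J$ on the support of $Z$. Let $\nu_1\ge\nu$ bound $J$ on the support of $Z'$. Apply Lemma 4 at level $\nu_1+1$ with $\varepsilon=\min\{1,\nu-\nu_0\}/5$.

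Choose regular values $t_0\in(\nu_0+2\varepsilon,\nu_0+3\varepsilon)$ and $t_1\in(\nu_1+\varepsilon,\nu_1+2\varepsilon)$ of $F$. The compact sets $X_i=\{K\in\mathcal K_{\nu_1+1}:F(K)\le t_i\}$ satisfy
$$\operatorname{supp}Z\subset X_0\subset\Omega_\nu,\qquad \operatorname{supp}Z'\subset X_1\subset\Omega_{\nu_1+1}.$$
In particular, they are sublevel sets of $F$ on the open set $\Omega_{\nu_1+1}$. The part of $X_1$ where $F\ge t_0$ lies in $Y$.

By Morse theory [16, §3], $X_1$ is obtained from $X_0$, up to homotopy, by attaching one cell for each critical point in that part, with dimension equal to its index. These dimensions are at most $\iota$, so $H_{k+1}(X_1,X_0)=0$. Thus $H_k(X_0)\to H_k(X_1)$ is injective, and $Z$ bounds in $X_0\subset\Omega_\nu$. ∎

We now prove Theorem 2. Fix $\nu$ and $k\ge\iota$. For $s\ge1$, define
$$\mathcal K^s=\{K:\rho(A_K)<s\},\qquad J^s(K)=\max_{|z|=s}\|T(K,z)\|,\qquad \Omega^s=\{K\in\mathcal K^s:J^s(K)<\nu\}.$$
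These are the stabilizing set, cost and open sublevel set of the plant $(A/s,B/s,B_w/s,C)$, which satisfies Assumption 1. By the maximum modulus principle, $\Omega^s$ increases with $s$. Since $T(K,z)\to0$ as $z\to\infty$, the union of these sets is $\mathbb R^{m\times p}$.

Let $B_w^\dagger$ be a right inverse of $B_w$, and put $\delta^{-1}=\nu\|Q^{-1/2}\|\|B_w^\dagger\|$. For $K\in\Omega^s$ and $|z|=s$, the upper block of $T$ gives $\|(zI-A_K)^{-1}\|<1/\delta$. Every eigenvalue of $A_K$ is therefore more than $\delta$ away from that circle, so $\rho(A_K)<s-\delta$. Consequently,
$$\Omega^s\subset\Omega^{s+\delta}\subset\mathcal K^s\qquad(s\ge1).$$
By Lemma 5, the composite inclusion is injective on $H_k$. Hence so is the first inclusion. Iterating, $H_k(\Omega_\nu)$ injects into $H_k(\Omega^{1+n\delta})$ for every $n$.

Every $k$-cycle bounds a chain in $\mathbb R^{m\times p}$, and that chain lies in some $\Omega^{1+n\delta}$ by compactness. Thus $H_k(\Omega_\nu)=0$. Every cycle in $\mathcal K$ lies in some $\Omega_\nu$, so $H_k(\mathcal K)=0$ as well.

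Finally, $\mathcal K_\nu$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. It is therefore triangulable, and hence a retract of an open neighborhood. By Lemma 1, this neighborhood contains $\Omega_{\nu'}$ for some $\nu'>\nu$. So $H_k(\mathcal K_\nu)$ injects into $H_k(\Omega_{\nu'})=0$. ∎

## V. Examples

**Example 1 (A stability region with a loop).** By Corollary 3, a stability region needs at least three parameters to have $H_1\ne0$. For an explicit instance, put
$$\begin{aligned}O(y)&=(1+k_2)(y^2-1)+k_1y-k_2,\\ E(y)&=yO(y)+(y^2-1)(k_1-k_2y)+k_3,\\ \chi(s)&=-E(-s^2-2)+sO(-s^2-2).\end{aligned}$$
Then $\chi$ is monic of degree six and affine in $(k_1,k_2,k_3)$. For $k_2>-1$, the Hermite–Biehler theorem says that $\chi$ is Hurwitz exactly when the roots of $E$ and $O$ are real, exceed $-2$, and strictly interlace.

On the $k_3$-axis, $O$ has roots $\pm1$ and $E(1)=E(-1)$, so no point of the axis is stable. Now consider the loop
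$$k_1=\varepsilon\cos t,\qquad k_2=\varepsilon\sin t,\qquad k_3=-2k_1k_2 .$$
At the roots $y_\pm=\pm1+\mathcal O(\varepsilon)$ of $O$,
$$E(y_\pm)=k_3-\frac{(k_1y_\pm-k_2)(k_1-k_2y_\pm)}{1+k_2}=\mp\varepsilon^2+\mathcal O(\varepsilon^3).$$
Also, $E$ is a monic cubic with $E(-2)=-6+\mathcal O(\varepsilon)$. For small $\varepsilon>0$, the whole loop is therefore stable. It winds once around the axis, so its homology class in the stability region is nonzero.

**Example 2 (The LQ cost has no index bound).** Let $n=mp+p+1$. Consider a plant with scalar disturbance and scalar performance output whose closed loop is $z^{-n}+LK(I-GK)^{-1}N$, where
$$L_i=z^{-ip},\qquad N_l=z^{-l},\qquad G_{li}=-z^{ip+l-n}\qquad(1\le i\le m,\ 1\le l\le p).$$
Delay lines for $u$ and $w$ realize it with $A$ nilpotent and $C$ of full row rank.

The delays $ip+l$ in $LKN$ are distinct and smaller than $n$. The coefficient of $z^{-n}$ in $LKGKN$ is $-\|K\|_F^2$. The squared $\mathcal H_2$ norm is thus
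$$1-\|K\|_F^2+\mathcal O(\|K\|^3).$$
This nondegenerate local maximum survives small perturbations that make $Q$, $R$ and $B_wB_w^{\mathsf T}$ positive definite. So the LQ cost attains index $mp$ under Assumption 1.

## VI. Conclusion

We determined the largest saddle index and the possible homology degrees in static output-feedback $\mathcal H_\infty$ optimization, for all numbers of inputs and outputs. The restriction arises because a stationary point has either many kink directions or many directions of positive curvature. Since $J$ exhausts the stabilizing set, the restriction also constrains stability regions, whose definition involves no cost. Our extremal plants have many states, and the best bound for a prescribed state dimension remains open.

## Appendix

Fix $1\le k\le\iota$ and put $r=d-k+1$, so that $c+1\le r\le d$. We build a plant with $r$ conjugate pairs of poles on the unit circle. Their radial motions under feedback cancel to first order and sum to an inward motion at second order.

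### A. An algebraic lemma

**Lemma 6.** *For $c+1\le r\le d$, there are $a_i\in\mathbb C^m$, $b_i\in\mathbb C^p$ and $G_i\in\mathbb C^{p\times m}$, $1\le i\le r$, such that:*

1. *the matrices $g_i=\operatorname{Re}(a_ib_i^{\mathsf T})$ sum to zero and span a space $V$ of dimension $r-1$;*
2. *the form $q[\Delta]=\sum_i\operatorname{Re}(a_i^{\mathsf T}\Delta G_i\Delta b_i)$ is negative definite on $\mathbb R^{m\times p}$.*

The Vandermonde vectors below are borrowed from the construction of completely entangled subspaces [17]. Property 2) is related to the partial-transpose property in [18].

*Proof.* First let $r=c+1$, so that $2r-3\le m+p-2\le2r-2$. Choose distinct $t_1,\dots,t_r$ in the open upper half-plane, and put
$$\pi(t)=\prod_i(t-t_i)(t-\bar t_i),\quad \psi_n(t)=(1,t,\dots,t^{n-1})^{\mathsf T},\quad a_i=\frac{\psi_m(t_i)}{\pi'(t_i)},\quad b_i=\psi_p(t_i).$$
As $\Delta$ varies, $h_\Delta(t)=\psi_m(t)^{\mathsf T}\Delta\psi_p(t)$ runs over all real polynomials of degree at most $m+p-2$.

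Given real numbers $x_i$, let $x(t)$ be the real polynomial of degree less than $2r$ with $x(t_i)=x(\bar t_i)=x_i$. Then $2\langle\sum x_ig_i,\Delta\rangle$ is the sum of the residues of $xh_\Delta/\pi$. If $x$ is constant, this sum is zero, since the numerator has degree at most $2r-2$. Degree one is impossible because $x(t_1)=x(\bar t_1)$. If $\deg x=l\ge2$, the choice $h_\Delta=t^{2r-1-l}$ makes the sum equal to the leading coefficient of $x$. Thus $\sum x_ig_i=0$ exactly when all $x_i$ are equal, which proves 1).

Let $\mathcal Q$ be the real vector space of forms $q$ obtained as the $G_i$ vary, and put $S(t)=\psi_p(t)\psi_m(t)^{\mathsf T}$. For every complex $G$, the space $\mathcal Q$ contains the form $\operatorname{Re}\operatorname{tr}(\Delta G\Delta S(t))$ when $t=t_i$. By conjugation, it does so when $t=\bar t_i$. Since $\deg S<2r$, Lagrange interpolation extends this to every $t\in\mathbb C$. Taking $G=S(\bar t)$ shows that $\mathcal Q$ contains
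$$\Delta\mapsto|\psi_m(t)^{\mathsf T}\Delta\psi_p(\bar t)|^2 .$$
The monomials in $t$ and $\bar t$ are linearly independent on the unit disc. Integrating over the disc therefore gives a positive definite member of $\mathcal Q$. Its negative proves 2).

It remains to pass from $r$ to $r+1$. The vectors $b_i,\bar b_i$ span $\mathbb C^p$, so the matrices $\operatorname{Re}(ab_i^{\mathsf T})$, $a\in\mathbb C^m$, span $\mathbb R^{m\times p}$. Choose one outside $V$. Replace the triple $(a_i,b_i,G_i)$ by the two triples $(a,b_i,G_i)$ and $(a_i-a,b_i,G_i)$. This preserves $\sum g_i$ and $q$, and raises $\dim V$ by one. ∎

### B. Proof of Theorem 3, part 1)

Append to the triples of Lemma 6 the $2d$ triples $(\pm e_l,e_{l'},0)$, where $e_l$ and $e_{l'}$ run over the coordinate vectors of $\mathbb R^m$ and $\mathbb R^p$. There are now $n=r+2d$ triples, and we put $g_i=\operatorname{Re}(a_ib_i^{\mathsf T})$ for all of them. The new triples will confine the gain to a small box.

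Fix $0<\omega_1<\dots<\omega_n<\pi$. For $\delta\in[0,1]$, let $z_i=e^{-\delta_i+j\omega_i}$, where $\delta_i=0$ for $i\le r$ and $\delta_i=\delta$ for $i>r$. Consider the plant
$$\xi_i^+=z_i\xi_i+z_ia_i^{\mathsf T}u,\qquad x_l^+=x_{l+1}+D_lu,\qquad y=x_1+2\sum_i\operatorname{Re}(b_i\xi_i).$$
Here $\xi_1,\dots,\xi_n\in\mathbb C\cong\mathbb R^2$, $x_1,\dots,x_{2n}\in\mathbb R^p$, and $x_{2n+1}=0$. The output matrix has full row rank. The nonzero eigenvalues of $A$ are the $z_i$ and $\bar z_i$, all simple. Take $B_w$, $Q$ and $R$ to be identity matrices.

The transfer function from $u$ to $y$ is
$$P(z)=\sum_{i=1}^n\left(\frac{z_ib_ia_i^{\mathsf T}}{z-z_i}+\frac{\bar z_i\bar b_i\bar a_i^{\mathsf T}}{z-\bar z_i}\right)+\sum_{l=1}^{2n}D_lz^{-l}.$$
Let $P_i(z)=P(z)-z_ib_ia_i^{\mathsf T}/(z-z_i)$, and choose the $D_l$ so that
$$P_i(z_i)=G_i+\tfrac12b_ia_i^{\mathsf T}\qquad(1\le i\le n).$$
These equations and their conjugates form a nonsingular Vandermonde system. Its solution is real and depends smoothly on $\delta$.

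For small $K$, let $\lambda_i(K)$ be the eigenvalue of $A_K$ near $z_i$. The identity $\det(zI-A_K)=\det(zI-A)\det(I-P(z)K)$ and the rank-one determinant formula give
$$\lambda_i/z_i=1+a_i^{\mathsf T}K\big(I-P_i(\lambda_i)K\big)^{-1}b_i .$$
Taking logarithms, we obtain, uniformly in $\delta$,
$$h_i(K):=\log|\lambda_i(K)|=-\delta_i+\langle g_i,K\rangle+\operatorname{Re}(a_i^{\mathsf T}KG_iKb_i)+\mathcal O(\|K\|^3). \tag{4}$$

Write $|K|$ for the largest absolute entry of $K$. By Lemma 6, there is $c_0\in(0,\frac12]$ with $\max_{i\le r}\langle g_i,K\rangle\ge c_0|K|$ on $V$. Choose $\eta\in(0,1)$, independently of $\delta$, so that on the box $|K|\le\eta$:

- $K$ is stabilizing exactly when all $h_i(K)<0$;
- $|h_i(K)+\delta_i-\langle g_i,K\rangle|\le c_0|K|$ for all $i$.

Now fix $\delta=\eta/4$, and let $\mathcal U$ be the set of stabilizing gains in this box. The inequalities $h_i<0$ for $i>r$ force $|K|<\eta/2$ on $\mathcal U$, so $\mathcal U$ is a union of components of $\mathcal K$. The inequalities for $i\le r$ force $\mathcal U\cap V=\emptyset$. Hence the orthogonal projection onto the $k$-dimensional space $V^\perp$ maps $\mathcal U$ into $V^\perp\setminus\{0\}$.

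The matrices $g_1,\dots,g_r$ are affinely independent. Near $0$, the set $\mathcal M=\{h_1=\dots=h_r\}$ is therefore a smooth manifold with tangent space $V^\perp$. By (4), the common value on $\mathcal M$ is $q[K]/r+\mathcal O(\|K\|^3)$. This is negative for small $K\ne0$, and $h_i(0)<0$ for $i>r$. So a punctured neighborhood of $0$ in $\mathcal M$ lies in $\mathcal U$. In particular, Assumption 1 holds.

That punctured neighborhood contains a $(k-1)$-sphere which projects homeomorphically onto a round sphere about $0$ in $V^\perp$. Its class in $\tilde H_{k-1}(\mathcal U)$, and hence in $\tilde H_{k-1}(\mathcal K)$, is nonzero. For large $\nu$, the sphere lies in $\Omega_\nu\subset\mathcal K_\nu\subset\mathcal K$, so its class is nonzero in these sets too. ∎

### C. Proof of Theorem 3, part 2)

Keep the plant of Appendix B. We show that, for $s=e^\tau$ with $\tau>0$ small, the scaled plant with cost $J^s$ from Section IV-C has the required stationary point.

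*Step 1: a local formula for the cost.* Fix $i\le r$. Near $(K,z)=(0,z_i)$, the matrix $(z-\lambda_i(K))T(K,z)$ is analytic. At that point it has rank one, so its norm is smooth and positive nearby. Writing $z=\lambda_i(K)e^{x+jy}$, we obtain
$$\|T(K,z)\|^{-2}=(x^2+y^2)\,w_i(K,x,y).$$
Here $w_i$ is smooth, with $1/c_1\le w_i\le c_1$ for small $(K,x)$ and $|y|\le y_0$, where $c_1,y_0>0$ are constants.

For small $x>0$, substitute $y=xt$. Comparison with $t=0$ shows that every minimizer over $|y|\le y_0$ has $|t|\le c_1$. The minimum is therefore
$$x^2\min_{|t|\le c_1}(1+t^2)\,w_i(K,x,xt).$$
The function being minimized is smooth through $x=0$, and it equals $(1+t^2)w_i(0)$ at $(K,x)=0$. For small $(K,x)$, it thus has a unique nondegenerate interior minimizer. Its minimum can be written as $U_i(K,x)^2$, where $U_i$ is smooth and positive on a full neighborhood of $(0,0)$.

The circle $|z|=e^\tau$ corresponds to $x=\tau-h_i(K)$. Outside the $r$ arcs just considered and their conjugates, $T$ stays bounded on this circle as $(K,\tau)\to0$. Hence, for small $(K,\tau)$ with $\tau>\max_{i\le r}h_i(K)$,
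$$J^{s}(K)=\max_{i\le r}\frac1{\zeta_i(K,\tau)},\qquad \zeta_i(K,\tau)=(\tau-h_i(K))\,U_i\big(K,\tau-h_i(K)\big). \tag{5}$$

*Step 2: the stationary point.* Consider the following equations in $(K,\mu,\zeta)$:
$$\sum_{i\le r}\mu_i\nabla_K\zeta_i(K,\tau)=0,\qquad \zeta_i(K,\tau)=\zeta\ \ (i\le r),\qquad \sum_{i\le r}\mu_i=1. \tag{6}$$
Put $U_i^0=U_i(0,0)$, so that $\nabla_K\zeta_i(0,0)=-U_i^0g_i$. At $\tau=0$, a solution is $K=0$, $\zeta=0$, $\mu_i=\gamma/U_i^0$, where $\gamma>0$ normalizes the weights. By (4), the Hessian $H$ of $\sum\mu_i\zeta_i$ at this solution equals $-2\gamma q$ on $V^\perp$. It is positive definite there.

The Jacobian of (6) is invertible at this solution. Indeed, a vector $(\Delta,\dot\mu,\dot\zeta)$ in its kernel satisfies
$$H\Delta=\sum_i\dot\mu_iU_i^0g_i,\qquad -U_i^0\langle g_i,\Delta\rangle=\dot\zeta,\qquad \sum_i\dot\mu_i=0 .$$
Averaging the middle equations with weights $\mu_i$ gives $\dot\zeta=0$, so $\Delta\in V^\perp$. Pairing the first equation with $\Delta$ gives $\Delta=0$. Lemma 6 then forces all $\dot\mu_iU_i^0$ to be equal, and the last equation gives $\dot\mu=0$.

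The implicit function theorem now yields a solution $(K_\tau,\mu(\tau),\zeta(\tau))$ for small $\tau$. Differentiating (6) gives $\zeta'(0)=\sum\mu_iU_i^0>0$. For small $\tau>0$, we thus have $\zeta(\tau)>0$. So $K_\tau\in\mathcal K^s$, and (5) holds near $K_\tau$. All $r$ terms are active and the weights are positive, so $0\in\partial J^s(K_\tau)$.

By continuity, the gradients of the $\zeta_i$ remain affinely independent. The Hessian of $\sum\mu_i(\tau)\zeta_i$ also remains positive definite on their orthogonal complement, which is the tangent space of the $k$-dimensional manifold $\{\zeta_1=\dots=\zeta_r\}$. On this manifold $1/J^s=\sum\mu_i(\tau)\zeta_i$, so $J^s$ has a strict local maximum at $K_\tau$. Since $k\ge1$, the point is spurious, and its index is at least $k$.

Conversely, any manifold in Definition 1 has tangent space orthogonal to all $r$ gradients. The index is therefore at most $d-r+1=k$. ∎
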